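# Three Interpolators Are Not Enough for the Squared Loss: Optimal Ensemble Size in Realizable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Høgsgaard, Larsen and Zou (2026) showed that the median of three interpolators is an optimal way to aggregate interpolators under the cutoff loss, class by class and at every cutoff. The absolute and squared losses are integrals of cutoff losses, yet we prove that optimality does not carry over to them. For every $p\ge1$ we construct a class on which any ensemble of $m$ hypotheses, trained on $n$ samples and predicting within the range of its members, has $L_p$ risk $\Omega\big(\frac1n(1+\frac{\ln n}{\ln m})\big)$. On the same class, the minimum of $n$ interpolators has risk $O(1/n)$. Optimal aggregation can therefore require polynomially many hypotheses. We prove a matching upper bound for all classes. We also show that no single algorithm comes within a factor $o(\ln n)$ of the best aggregation on every class, and that a bagged median can beat the median of three by a factor $\ln n/\ln\ln n$.

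## 1 Introduction

In realizable classification, very small ensembles achieve the optimal rate: a vote among three consistent classifiers is enough. This paper asks whether three hypotheses also suffice in regression, when errors are measured by the absolute or the squared loss.

We work in the realizable model of Attias et al. (2023). A training sequence $S\sim\mathcal D^n$ is labeled by a member of a class $\mathcal H\subseteq[0,1]^{\mathcal X}$. An *interpolator* returns a member of $\mathcal H$ that fits its input exactly. For $\gamma\in(0,1)$ and $p\ge1$, the *cutoff loss* and the *$L_p$ loss* are

$$
\mathcal L^\gamma_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[|f(x)-y|>\gamma],\qquad
\mathcal L_{\mathcal D}(f)=\mathbb E|f(x)-y|^p=\int_0^1\mathcal L^{t^{1/p}}_{\mathcal D}(f)\,dt. \tag{1}
$$

Let $M$ be the algorithm that runs an interpolator on three disjoint thirds of $S$ and returns the pointwise median. Høgsgaard, Larsen and Zou (2026), henceforth HLZ, proved that $M$ has expected cutoff loss $O(d_\gamma/n)$, where $d_\gamma$ is the $\gamma$-graph dimension. They proved a matching lower bound for every class with $d_\gamma\ge2$. It applies to arbitrarily large ensembles of a worst-case interpolator, under any rule that outputs one of its inputs.

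Since $M$ does not depend on $\gamma$, it is optimal for all the integrands in (1) at once. One would expect it to be optimal for the integral. We show that it is not, and we determine the size of the gap. Throughout, $p\ge1$ is fixed and constants depend only on $p$.

**Lower bound for small ensembles.** We construct one class on which the best ensemble of $m$ hypotheses has sample complexity
$$
\Theta\Big(\frac1\varepsilon\Big(1+\frac{\ln(1/\varepsilon)}{\ln m}\Big)\Big)
$$
for every $m\ge3$. The lower bound lets the learner choose its hypotheses freely. The upper bound is attained by a pointwise minimum, with any interpolator. On this class, $M$ has the same rate as a single interpolator.

**Matching upper bound for every class.** Restricting an ensemble to $m$ interpolators never increases the optimal risk by more than a factor $O(1+\ln n/\ln m)$. The algorithm $M$ loses at most $O(\ln n)$.

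**No aggregation algorithm is optimal for every class.** Every algorithm that knows the class only through the interpolator's outputs on subsamples loses a factor $\Omega(\ln n)$ on some class, whatever its ensemble size. So the class-by-class optimality theorem of HLZ has no $L_p$ analogue, for $M$ or for any replacement.

**A bagged median can beat the median of three.** The median of $O(\ln\ln n)$ interpolators trained on random half-samples can have smaller risk than $M$ by a factor $\Omega(\ln n/\ln\ln n)$.

## 2 Related Work

Voting attains the optimal realizable rate in binary classification (Hanneke, 2016), and so does the bagging of Breiman (1996), by Larsen (2023). Three voters suffice in expectation (Aden-Ali et al., 2024) and with high probability (Rawal and Zhivotovskiy, 2026). Asilis et al. (2025) study the multiclass case. Hanneke and Shaeiri (2026) analyze votes over binomial subsamples in robust classification.

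The closest work is HLZ. Their Theorems 3.8 and 3.10 separate finite ensembles from general learners, using classes on which all finite ensemble sizes fail. Their Theorem 3.12 separates one hypothesis from three. We are not aware of an earlier separation between three interpolators and many under an $L_p$ loss.

We borrow several ideas. Labels that identify their hypothesis come from Daniely et al. (2011) and Daniely and Shalev-Shwartz (2014). HLZ use them in regression together with a randomly hidden support, as we do. The hard distributions follow Ehrenfeucht et al. (1989), and the leave-one-out method follows Haussler et al. (1994). Our random constructions adapt the usual existence proofs for dispersers and extractors (Sipser, 1988; Nisan and Zuckerman, 1996). Blocks of growing size and equal total weight also appear in the separation of the Hall ratio from the fractional chromatic number (Dvořák et al., 2020).

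## 3 Summary of Results

We first describe the algorithms that we compare. The remaining definitions are in Appendix A.

**Definition 3.1 (Aggregation algorithms).** An *$m$-aggregation algorithm* receives $S$, selects at most $m$ hypotheses $h_a\in\mathcal H$, and returns a predictor $f$ with
$$
\min_a h_a(x)\le f(x)\le\max_a h_a(x)\qquad\text{for all }x.
$$
An *interpolator-based* $m$-aggregation algorithm also receives an interpolator $\mathcal A$. It may evaluate $\mathcal A$ on any nonempty sequences of examples from $S$, and it must select its hypotheses among the results. Algorithms may be randomized, and $m=\infty$ means any finite number.

This covers all *interpolating rules* of HLZ, including means and order statistics. It also allows the rule to depend on $S$. For an interpolator-based algorithm $\mathcal A'$, put
$$
R_n(\mathcal A',\mathcal H)=\sup_{\mathcal A,\mathcal D}\ \mathbb E_{S\sim\mathcal D^n}\,\mathcal L_{\mathcal D}(\mathcal A'(S,\mathcal A)),
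$$
with the supremum over interpolators and realizable distributions. Let $R_{n,m}(\mathcal H)$ be the infimum of this risk over interpolator-based $m$-aggregation algorithms. Let $\mathrm{OPT}_n(\mathcal H)$ be the minimax risk over all learners.

Our main result shows that the optimal ensemble size can be polynomial in $n$.

**Theorem 3.2.** *There is a countable class $\mathcal H$ on a countable domain such that the following hold for all $n,m\ge3$.*

1. *For every $m$-aggregation algorithm there is a realizable distribution on which its expected loss is $\Omega\big(\frac1n(1+\frac{\ln n}{\ln m})\big)$.*
2. *An interpolator-based $m$-aggregation algorithm $\mathcal A'$ whose rule is the minimum has $R_n(\mathcal A',\mathcal H)=O\big(\frac1n(1+\frac{\ln n}{\ln m})\big)$.*
3. *Every single interpolator has expected loss $O(\ln n/n)$ on every realizable distribution.*

Thus $M$ has worst-case risk $\Omega(\ln n/n)$ even with the most favorable interpolator. The rate $O(1/n)$ is attainable exactly when $m=n^{\Omega(1)}$.

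**Proof overview of Theorem 3.2.** The domain has $J\approx\ln n/\ln m$ blocks of geometrically growing size. The cost of an error is inversely proportional to the size of its block, so each block can contribute about $1/n$ to the risk. The behavior of a hypothesis on early blocks forces it to be nearly correct on a pseudorandom $O(1/m)$ fraction of each later block. Any $m$ hypotheses leave most of every block uncorrected, and so incur risk $\Omega(J/n)$.

A large ensemble escapes this. If its members all err on many points of one block, then they must behave in many different ways there, since they fit different subsamples. Their corrected sets then cover almost all of the later blocks. The full proof is in Appendix C.2.

To show that no class gives a larger gap, we use a version of graph shattering in which each point has its own margin.

**Definition 3.3 (Graph weight).** Points $x_1,\dots,x_k$ are *shattered with margins* $\gamma_1,\dots,\gamma_k>0$ if there are an anchor $x_0$, a witness $h\in\mathcal H$ and signs $s_i\in\{\pm1\}$ with the following property. For every $b\subseteq[k]$, some $h_b\in\mathcal H$ satisfies

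- $h_b(x_i)=h(x_i)$ for $i\in\{0,\dots,k\}\setminus b$, and
- $s_i(h_b(x_i)-h(x_i))\ge\gamma_i$ for $i\in b$.

The *graph weight* $W_n(\mathcal H)$ is the supremum of $\sum_i\gamma_i^p$ over such configurations with $0\le k\le n$.

**Theorem 3.4.** *For every class and all $n,m\ge3$,*
$$
\max\Big\{\mathrm{OPT}_n,\frac{W_n}{e(n+1)}\Big\}\le R_{n,\infty}\le\mathrm{OPT}_n+\frac{W_n}{n}.
$$
*Moreover,*
$$
R_n(M,\mathcal H)\le O(\ln n)\,R_{n,\infty},\qquad
R_{n,m}\le O\Big(1+\frac{\ln n}{\ln m}\Big)R_{n,\infty}.
$$

Together with Theorem 3.2, this shows that the largest possible ratio $R_{n,m}/R_{n,\infty}$ is $\Theta(1+\ln n/\ln m)$. For general classes and growing $m$, our upper bound uses a rule that depends on the class and on the sample. We make no claim that it is efficient.

**Proof overview of Theorem 3.4.** We clip a minimax learner to the range of an ensemble trained on half-samples. It remains to bound the distance from the label to this range. Give each point a margin that all but about an $m^{-1/2}$ fraction of the half-samples attain, and sort the points by margin. Within a window of ranks $[k,km^{1/4})$, the exceptions have so little entropy that they can be fixed. Pajor's lemma then produces a heavy shattered set. There are $O(1+\ln n/\ln m)$ windows. The full proof is in Appendix B.1.

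The minimum in Theorem 3.2 is suited to that particular class. One might hope for a single algorithm that competes with the best rule on every class, as $M$ does for the cutoff loss. There is none.

**Theorem 3.5.** *For every sufficiently large $n$ there is a finite family of classes on a common finite domain, each with $R_{n,\infty}\le5/n$, for which the following holds. Let $\mathcal A'$ be any algorithm that sees only $S$ and the functions returned by $\mathcal A$ on sequences of examples from $S$. It may return an arbitrary predictor. Then $R_n(\mathcal A',\mathcal H)=\Omega(\ln n/n)$ for some $\mathcal H$ in the family.*

The bound $5/n$ is attained by an interpolating rule that does not depend on the sample. By Theorem 3.4, the factor $\ln n$ is tight.

**Proof overview of Theorem 3.5.** One fixed procedure fills in the unseen labels pseudorandomly. Whatever the true labels are, the resulting hypotheses form a class of constant graph weight. Their range therefore nearly contains the truth, but their values reveal nothing about it. The full proof is in Appendix C.3.

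Our last result compares $M$ with another algorithm that uses no knowledge of the class. Let $\mathrm{Bag}_m$ return the median of $m$ interpolators trained on independent random half-samples of $S$.

**Theorem 3.6.** *For every sufficiently large $n$ there is a finite class $\mathcal H$ such that, for every odd $m\ge3\ln\ln n$,*
$$
R_n(\mathrm{Bag}_m,\mathcal H)=O\Big(\frac1n\Big),\qquad
R_n(M,\mathcal H)=\Omega\Big(\frac{\ln n}{n\ln\ln n}\Big).
$$

By Theorem 3.4, this separation is within a factor $\ln\ln n$ of the largest possible. We do not know whether that factor can be removed.

**Proof overview of Theorem 3.6.** The errors on early blocks confine the errors on each later block to a small constant fraction of it. Three hypotheses still overlap on a constant fraction of every block. With more voters the overlap decays exponentially, outside a set of constant total weight. The full proof is in Appendix C.4.

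## A Definitions

A distribution is *realizable* if $y=h^*(x)$ almost surely for some $h^*\in\mathcal H$. An interpolator maps each realizable sequence to a hypothesis in $\mathcal H$ that agrees with all its labels. When we specify an interpolator on only some sequences, it is extended arbitrarily to the others. The algorithm $M$ uses three disjoint parts of size $\lfloor n/3\rfloor$. For general classes we assume the usual measurability conditions.

The *$\gamma$-graph dimension* $d_\gamma$ is the largest $d$ for which there are $x_1,\dots,x_d$ and a witness $h\in\mathcal H$ such that, for each $b\subseteq[d]$, some $h_b\in\mathcal H$ has $h_b(x_i)=h(x_i)$ for $i\notin b$ and $|h_b(x_i)-h(x_i)|>\gamma$ for $i\in b$.

We use two known results.

**Fact A.1 (HLZ, Theorem 3.11).** *For every class, interpolator, realizable distribution and $\gamma\in(0,1)$, the median of three interpolators trained on independent samples of size $n$ has expected cutoff loss $O(d_\gamma/n)$, with a universal constant.*

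**Fact A.2 (Pajor, 1985).** *If $\mathcal F$ is a family of subsets of a finite set, then at least $|\mathcal F|$ sets $I$ satisfy $\{F\cap I:F\in\mathcal F\}=2^I$.*

**Half-samples.** A *half-sample* of $S$ keeps the first example and keeps each other example independently with probability $1/2$, preserving the order. For $m\ge3$, the ensemble $\mathcal E_m$ consists of the three hypotheses used by $M$ and the outputs of $\mathcal A$ on $m-3$ independent half-samples. The ensemble $\mathcal E_\infty$ consists of the outputs on all $2^{n-1}$ half-samples. For a test example $(x,y)$, put
$$
\Delta_m=\operatorname{dist}\Big(y,\big[\min_{h\in\mathcal E_m}h(x),\max_{h\in\mathcal E_m}h(x)\big]\Big)^p .
$$

**Leave-one-out experiments.** Draw $z_i=(x_i,y_i)\sim\mathcal D$ independently for $i=0,\dots,n$. For $b\subseteq[n]$, let
$$
h_b=\mathcal A\big(z_0,(z_i)_{i\in[n]\setminus b}\big). \tag{2}
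$$
*Experiment $i\in[n]$* tests on $z_i$ and trains on the other $n$ examples. In this experiment, a half-sample produces $h_b$ with $b$ uniform subject to $i\in b$. Each experiment has the law of the original learning problem. Hence an expected loss equals $1/n$ times the expected sum of the losses over the $n$ experiments.

**Tagged classes.** A class is *tagged around* a function $f$ if $h(x)=h'(x)\ne f(x)$ implies $h=h'$. In such a class,
$$
\text{the witness in Definition 3.3 equals }f\text{ at }x_0,\dots,x_k\text{ whenever }k\ge2. \tag{3}
$$
Indeed, at each of these points the witness agrees with some $h_{\{l\}}$ different from itself. The same holds for a $\gamma$-graph shattered set of size at least two.

To build tagged classes we use *tags*: distinct numbers of the form $2^{-l}\sqrt2$, chosen as small as needed. A rational number plus a tag is irrational and determines the tag.

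## B Upper Bounds

### B.1 Proof of Theorem 3.4

The theorem follows from two lemmas, which we prove afterwards.

**Lemma B.1.** *For every class, $R_n(M,\mathcal H)=O(W_n\ln n/n)$.*

**Lemma B.2.** *For every class, interpolator and realizable distribution, and all $m\ge3$,*
$$
\mathbb E\Delta_\infty\le\frac{W_n}n,\qquad
\mathbb E\Delta_m\le O\Big(1+\frac{\ln n}{\ln m}\Big)\frac{W_n}n .
$$

*Proof of Theorem 3.4.* Fixing an interpolator turns an interpolator-based algorithm into a learner, so $\mathrm{OPT}_n\le R_{n,\infty}$.

Take a configuration as in Definition 3.3 with $k\le n$. Its points are necessarily distinct. Put mass $1/(n+1)$ on each of $x_1,\dots,x_k$ and the rest on $x_0$, with labels given by $h$. Let the interpolator return $h_b$, where $b\subseteq[k]$ indexes the points absent from its input.

Each $x_i$ with $i\ge1$ is absent from $S$ with probability $(1-\frac1{n+1})^n\ge1/e$. In that case all available hypotheses miss its label by at least $\gamma_i$, on the same side, and so does the predictor. This gives $R_{n,\infty}\ge W_n/(e(n+1))$.

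For the upper bounds, run any learner and move its prediction $z$ to the nearest point $z'$ of the range $[\alpha,\beta]$ of $\mathcal E_m$. Then
$$
|z'-y|\le\max\{|z-y|,\operatorname{dist}(y,[\alpha,\beta])\}.
$$
Hence $R_{n,m}\le\mathrm{OPT}_n+\sup_{\mathcal A,\mathcal D}\mathbb E\Delta_m$, including for $m=\infty$. The two lemmas and the lower bound on $R_{n,\infty}$ now give all remaining claims. ∎

### B.2 Proof of Lemma B.1

Let $k_\gamma$ be the supremum of the number of points shattered with all margins equal to $\gamma$. We first show that
$$
d_\gamma=O(k_\gamma+1). \tag{4}
$$
Sign-selection statements of this kind go back to Kerr and Li (2007). We derive this one from Fact A.1.

Let $x_1,\dots,x_d$, with $d\ge2$, be $\gamma$-graph shattered with witness $h$ and hypotheses $h_b$. Choose distinct $\tau_b\in(0,1/4)$. For $s\in\{\pm1\}$, define a class $\mathcal G_s=\{f^s_b:b\subseteq[d]\}$ on $[d]$ by
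$$
f^s_b(i)=\begin{cases}0&\text{if }i\notin b,\\ 1-\tau_b&\text{if }s(h_b(x_i)-h(x_i))>\gamma,\\ \tau_b&\text{otherwise.}\end{cases}
$$
This class is tagged around $0$, so a $\frac12$-graph shattered set of size at least two has a witness that vanishes on it. Taking one of its points as the anchor gives a configuration for $\mathcal H$ with margins $\gamma$ and signs $s$. Thus $\mathcal G_s$ has $\frac12$-graph dimension at most $k_\gamma+1$.

Draw $d$ uniform points of $[d]$, all labeled $0$. Let the interpolator return $f_b^s$, where $b$ is the set of unseen points, and put $q_s(i)=\Pr[f^s_b(i)>1/2]$. Then
$$
q_{+1}(i)+q_{-1}(i)=(1-1/d)^d\ge1/4,
$$
so $\frac1d\sum_iq_s(i)^2\ge1/64$ for some $s$. The median of three independent outputs exceeds $1/2$ whenever the first two do. Fact A.1 therefore gives $1/64=O((k_\gamma+1)/d)$, which proves (4).

Now write $t=\gamma^p$. If $k_\gamma=0$, then two hypotheses that agree somewhere are within $\gamma$ everywhere, so $M$ has cutoff loss $0$. Otherwise (4) gives $d_\gamma=O(k_\gamma)$. In both cases,
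$$
\mathbb E\,\mathcal L^\gamma_{\mathcal D}(M)=O\big(\min\{k_\gamma,n\}/n\big).
$$
By definition, $t\min\{k_\gamma,n\}\le W_n$. So the expected cutoff loss is $O(\min\{1,W_n/(nt)\})$, and it vanishes for $t>W_n$. Integrating as in (1) gives $O(W_n\ln n/n)$. ∎

### B.3 Proof of Lemma B.2

The main step allows a small probability of exceptions in Definition 3.3.

**Lemma B.3.** *Let $Q\ge2$ be an integer and let $\theta=(48Q)^{-2}$. Fix realizable examples $z_0,\dots,z_n$ and a sign $s$. With $h_b$ as in (2), put $e_i(b)=\max\{0,s(h_b(x_i)-y_i)\}$. Suppose that $\gamma_1,\dots,\gamma_n\ge0$ satisfy, for uniform $b\subseteq[n]$,*
$$
\Pr[i\in b\text{ and }e_i(b)<\gamma_i]\le\theta\qquad\text{for all }i.
$$
*Then $\sum_i\gamma_i^p\le8(1+\log_Qn)W_n$.*

*Proof.* Put $w_i=\gamma_i^p$ and $w(I)=\sum_{i\in I}w_i$. Relabel the indices so that the positive weights are $w_1\ge\dots\ge w_{n'}$, and let $\Sigma$ be their sum. Split $[n']$ into the windows $V_l=\{i\le n':Q^l\le i<Q^{l+1}\}$ for $l\ge0$. At most $1+\log_Qn$ windows are nonempty.

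Fix a nonempty window $V=V_l$ and put $k=Q^l$. Its set of exceptions is
$$
U(b)=\{i\in b\cap V:e_i(b)<\gamma_i\}.
$$
A bit with mean at most $\theta$ has entropy at most $\theta\ln(1/\theta)+\theta\le2\sqrt\theta$ nats. By subadditivity, $U(b)$ has entropy at most $2kQ\sqrt\theta=k/24$. Some value $U$ therefore has probability at least $e^{-k/24}$, and the family
$$
\mathcal F=\{b\cap V:U(b)=U\}
$$
has at least $e^{-k/24}2^{|V|}$ members.

Suppose that $\mathcal F$ shatters $I$ in the sense of Fact A.2. Every member of $\mathcal F$ contains $U$, so $I\cap U=\emptyset$. Each subset of $I$ equals $b\cap I$ for some $b$ with $U(b)=U$. The corresponding $h_b$ fits $z_0$ and the examples indexed by $I\setminus b$, and it has $e_i(b)\ge\gamma_i$ on $I\cap b$. Thus $(x_i)_{i\in I}$ is shattered with margins $\gamma_i$, and $w(I)\le W_n$.

By Fact A.2, a uniformly random $I\subseteq V$ has $w(I)\le W_n$ with probability at least $e^{-k/24}$. Since $(1+e^{-t})/2\le e^{-t/4}$ for $t\in[0,1]$,
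$$
e^{-k/24}e^{-W_n/w_k}\le\mathbb E\,e^{-w(I)/w_k}=\prod_{i\in V}\frac{1+e^{-w_i/w_k}}2\le e^{-w(V)/(4w_k)}.
$$
Taking logarithms gives
$$
w(V_l)\le4W_n+Q^lw_{Q^l}/6. \tag{5}
$$
For $l\ge1$, the preceding window has at least $Q^l/2$ elements, so $Q^lw_{Q^l}\le2w(V_{l-1})$. Hence $\sum_lQ^lw_{Q^l}\le w_1+2\Sigma\le3\Sigma$. Summing (5) yields $\Sigma\le4(1+\log_Qn)W_n+\Sigma/2$, as required. ∎

*Proof of Lemma B.2.* We use the leave-one-out experiments and condition on $z_0,\dots,z_n$.

For $m=\infty$, let $\gamma_i$ be the distance from $y_i$ to the interval spanned by $\{h_b(x_i):b\ni i\}$. If $\gamma_i>0$, all these values lie on one side of $y_i$. The points with $\gamma_i>0$ are therefore shattered with these margins and anchor $x_0$. So $\sum_i\gamma_i^p\le W_n$, which is the first claim.

For finite $m$, we always have $\Delta_m\le|M(x)-y|^p$. Lemma B.1 thus settles $m<16$. For $m\ge16$, take $Q=\lfloor m^{1/4}\rfloor$ and $\theta=(48Q)^{-2}$. Write $\Delta_m=\Delta^{+1}+\Delta^{-1}$, where
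$$
\Delta^s=\min_{h\in\mathcal E_m}\max\{0,s(h(x)-y)\}^p .
$$
Fix $s$, and let $\gamma_i$ be the least number with $\Pr[e_i(b)\le\gamma_i\mid i\in b]\ge2\theta$. These numbers satisfy the hypothesis of Lemma B.3.

In experiment $i$, we have $\Delta^s\le\gamma_i^p$ except with conditional probability at most $(1-2\theta)^{m-3}\le e^{-\theta m}$. On the exceptional event we bound $\Delta^s$ by the loss of $M$, which is fixed by the conditioning. Therefore
$$
\mathbb E\Delta^s\le8(1+\log_Qn)\frac{W_n}n+e^{-\theta m}R_n(M,\mathcal H).
$$
Finally, $\ln Q\ge\frac18\ln m$ and $e^{-\theta m}\le e^{-\sqrt m/48^2}=O(1/\ln m)$. Lemma B.1 completes the proof. ∎

### B.4 Tagged Classes

For tagged classes, a fixed rule can replace the minimax learner.

**Lemma B.4.** *Let $\mathcal H$ be tagged around $f$. Consider the algorithm that returns $\mathcal A(S)$ if some training label differs from $f$, and otherwise predicts the point of the range of $\mathcal E_m$ nearest to $f(x)$. Its expected loss is at most $1/n+\mathbb E\Delta_m$. For $f=0$, its rule is the minimum.*

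*Proof.* If a training label differs from $f$, then $\mathcal A(S)$ is the target. If no training label does and $y=f(x)$, then the loss is $\Delta_m$. The remaining event has probability $q(1-q)^n\le1/n$, where $q=\Pr[y\ne f(x)]$. ∎

## C Lower Bounds

### C.1 A Multiscale Disperser

For integers $K\ge8$ and $J\ge1$, let $B$ be a disjoint union of blocks $B_1,\dots,B_J$ of sizes $N_j=K^{3(J+j)}$. Then $|B|\le2K^{6J}$. Give each $u\in B_j$ the weight $w(u)=1/N_j$, so that each block has total weight $1$. We write $B_{<j}$ and $B_{\le j}$ for the corresponding unions of blocks.

**Lemma C.1.** *There is a map $g:[K]^B\to\{0,1\}^B$ with the following properties.*

*(a) For every $\phi$, the vector $g(\phi)$ vanishes on at most a $2/K$ fraction of each block.*

*(b) Let $I\subseteq B$, $\phi^*\in[K]^B$ and $\beta\in\{0,1\}^I$. Suppose that for every $b\subseteq I$ there is $\phi_b\in[K]^B$ with*
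$$
\{u\in I:\phi_b(u)\ne\phi^*(u)\}=b\qquad\text{and}\qquad g(\phi_b)_u=\beta_u\ \text{ for all }u\in b.
$$
*Then $w(I)\le3$.*

*Proof.* For $i<j$, put $t=j-i$ and partition $B_j$ into groups of size $K^t$. Independently for each string $\psi\in[K]^{B_i}$ and each group, choose a uniformly random ordered pair of distinct elements of the group. We say that $\psi$ *marks* the first with $0$ and the second with $1$. Thus $\psi$ gives each mark to exactly a $K^{-t}$ fraction of $B_j$.

Let $L=K^{2J}$. We claim that some outcome has the following property.

> (∗) For all $i<j$, each mark, and any $L$ distinct strings in $[K]^{B_i}$, less than a $K^{-(j-i)}$ fraction of $B_j$ receives that mark from none of the strings.

Fix $i$, $j$ and the mark. A given string avoids a given set $E\subseteq B_j$ with probability
$$
\prod_{\text{groups }G}\big(1-|E\cap G|K^{-t}\big)\le e^{-|E|K^{-t}}.
$$
A union bound over the strings and over sets with $|E|\ge K^{-t}N_j$ bounds the failure probability by
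$$
K^{N_iL}\,2^{N_j}\exp(-LK^{-2t}N_j)\le2^{N_j}\exp(-LK^{-2t}N_j/2)\le e^{-N_j}.
$$
Here we used $N_i\ln K=K^{-3t}N_j\ln K\le K^{-2t}N_j/2$ and $LK^{-2t}\ge4$. There are at most $J^2$ choices of $i$, $j$ and the mark, and $J^2e^{-N_1}<1$. So we may fix an outcome satisfying (∗).

For $u\in B_j$, let $g(\phi)_u$ be the mark given to $u$ by $\phi|_{B_i}$, for the smallest $i<j$ for which there is one. If there is none, let $g(\phi)_u=1$. Property (a) follows from $\sum_{t\ge1}K^{-t}\le2/K$.

We turn to (b). If $|I|\le N_1$, then $w(I)\le1$. Otherwise, order $B$ block by block, let $I_0$ consist of the first $N_1$ elements of $I$, and let $B_{i^*}$ contain the last of them. Then
$$
w(I\cap B_{\le i^*})\le w(I_0)+w(B_{i^*})\le2 .
$$
The family $\Phi=\{\phi_b:b\supseteq I\setminus I_0\}$ has $2^{N_1}\ge L^J$ distinct restrictions to $B_{\le i^*}$. Hence, for some $i\le i^*$, it has $L$ members that agree on $B_{<i}$ and are pairwise different on $B_i$. Otherwise there would be at most $(L-1)^{i^*}$ restrictions.

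Let $j>i^*$ and $u\in I\cap B_j$. Every $\phi\in\Phi$ has $g(\phi)_u=\beta_u$. So either $u$ is marked by the common restriction of the $L$ members to some $B_l$ with $l<i$, or none of their restrictions to $B_i$ marks $u$ with $1-\beta_u$. Applying (∗) to both marks gives
$$
w(I\cap B_j)\le\sum_{l<i}2K^{-(j-l)}+2K^{-(j-i)}\le3K^{-(j-i)}.
$$
The sum over $j>i^*$ is at most $3/(K-1)\le1$. ∎

### C.2 Proof of Theorem 3.2

For each pair $(K,J)$, take $B$, $w$ and $g$ from Lemma C.1. Form the component $\mathcal X_{K,J}=\{o\}\cup(B\times[K])$, where $o$ is an extra point. Let $\mathcal X$ be the disjoint union of all components. For each $(K,J)$ and each $\phi\in[K]^B$, define $h=h_{K,J,\phi}$ by
$$
h(x)^p=\begin{cases}
0&\text{if }x\in\mathcal X_{K,J}\text{ is }o\text{ or has the form }(u,\phi(u)),\\
w(u)g(\phi)_u+\tau_h&\text{if }x=(u,v)\in\mathcal X_{K,J}\text{ and }v\ne\phi(u),\\
1/2+\tau_h&\text{if }x\notin\mathcal X_{K,J}.
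\end{cases}
$$
Here $\tau_h<1/|B|$ is a tag used by no other hypothesis. The class $\mathcal H$ of all these functions is countable and tagged around $0$.

**Graph weight of $\mathcal H$.** We show that $W_n\le4$ for all $n$. A configuration with $k\le1$ has weight at most $1$. For $k\ge2$, the witness $h_{K,J,\phi^*}$ vanishes at $x_0,\dots,x_k$ by (3). Each $h_b$ vanishes at $x_0$, so it has the same parameters $(K,J)$ and also vanishes at $o$. It follows that $x_i=(u_i,\phi^*(u_i))$ for $i\ge1$, with distinct $u_i\in B$, and that $\gamma_i^p\le w(u_i)+1/|B|$.

Let $I=\{u_i:\gamma_i^p>1/|B|\}$. For $u_i\in I$, a hypothesis $h_{K,J,\phi}$ agrees with the witness at $x_i$ only if $\phi(u_i)=\phi^*(u_i)$. It attains the margin $\gamma_i$ only if $\phi(u_i)\ne\phi^*(u_i)$ and $g(\phi)_{u_i}=1$. Lemma C.1(b) applies with $\beta\equiv1$, and
$$
\sum_i\gamma_i^p\le w(I)+k/|B|\le4 .
$$

**Upper bounds.** Part 2 now follows from Lemmas B.2 and B.4.

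For part 3, let the target be $h_{K,J,\phi}$. As in Lemma B.4, the cases with a nonzero training or test label contribute at most $1/n$. In the remaining case, the interpolator returns a hypothesis with parameters $(K,J)$. It can err only at an unseen point $(u,\phi(u))$, at cost at most $2w(u)$. If this point has mass $\mu_u$, the total contribution is at most
$$
\sum_u2w(u)\mu_u(1-\mu_u)^n\le\sum_j2\min\{1/n,1/N_j\}=O(\ln n/n).
$$

**Lower bound.** Let $K=8m$ and $J=\lfloor\ln(n/2)/(6\ln K)\rfloor$. Suppose first that $J\ge1$, so that $|B|\le n$. Draw $\phi\in[K]^B$ uniformly. Let $\mathcal D_\phi$ put mass $1/(4n)$ on each point $(u,\phi(u))$ and the rest on $o$, with all labels $0$. It is realized by $h_{K,J,\phi}$.

Let $\phi_1,\phi_2,\dots$ index those selected hypotheses that have parameters $(K,J)$. Call $u$ *exposed* if $(u,\phi(u))$ is not in $S$ and $g(\phi_a)_u=1$ for all $a$. In each block, the expected fraction of sampled points is at most $1/4$. By Lemma C.1(a), the second condition excludes at most a $2m/K=1/4$ fraction. Hence the exposed points have expected total weight at least $J/2$.

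Condition on $S$ and on the algorithm's randomness. This fixes the selected hypotheses and the exposed points. For exposed $u$, the value $\phi(u)$ is still uniform on $[K]$, so it differs from every $\phi_a(u)$ with probability at least $7/8$. In that event every selected hypothesis, including those from other components, is at least $w(u)^{1/p}$ at $(u,\phi(u))$. So is the predictor. Averaged over $\phi$, the expected loss is therefore at least
$$
\frac1{4n}\cdot\frac78\cdot\frac J2\ge\frac J{10n},
$$
and some $\phi$ attains this bound.

Every learner also has worst-case expected loss $\Omega(1/n)$. Two hypotheses with parameters $(8,1)$ agree at $o$ and differ by at least $8^{-6/p}$ at some point $x$. Put mass $1/(2n)$ on $x$ and the rest on $o$, and choose the target uniformly from the two. With probability at least $1/2$ the sample misses $x$, and the average loss at $x$ is then at least $2^{-p}8^{-6}$.

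The larger of the two bounds is $\Omega((1+J)/n)$, including when $J=0$. This proves part 1. ∎

### C.3 Proof of Theorem 3.5

Take $K=8$ and $J=\lfloor\ln(n/2)/(6\ln8)\rfloor\ge1$, and use the domain $\{o\}\cup B$. For $\sigma\in\{0,1\}^B$, put $f_\sigma(o)=0$ and $f_\sigma(u)=(w(u)\sigma_u)^{1/p}$. For each $\phi\in\{1,2\}^B$, fix a tag $\tau_\phi<1/|B|$ that does not depend on $\sigma$. Define $h_{\sigma,\phi}(o)=0$ and
$$
h_{\sigma,\phi}(u)=\begin{cases}f_\sigma(u)&\text{if }\phi(u)=1,\\ (w(u)g(\phi)_u+\tau_\phi)^{1/p}&\text{if }\phi(u)=2.\end{cases}
$$
The class $\mathcal H_\sigma=\{h_{\sigma,\phi}:\phi\in\{1,2\}^B\}$ contains $f_\sigma$ and is tagged around it.

**Graph weight of $\mathcal H_\sigma$.** Consider a configuration with $k\ge2$. Its points $x_1,\dots,x_k$ are distinct elements of $B$, and the witness equals $f_\sigma$ on them by (3). Note that $h_{\sigma,\phi}(u)=f_\sigma(u)$ exactly when $\phi(u)=1$.

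Since $|a-a'|^p\le|a^p-a'^p|$ for $a,a'\ge0$, we have
$$
|h_{\sigma,\phi}(u)-f_\sigma(u)|^p\le w(u)+1/|B|.
$$
For the same reason, the left side exceeds $1/|B|$ only if $\phi(u)=2$ and $g(\phi)_u=1-\sigma_u$. So Lemma C.1(b) applies to $I=\{x_i:\gamma_i^p>1/|B|\}$, with $\phi^*\equiv1$ and $\beta=1-\sigma$. As before, $W_n(\mathcal H_\sigma)\le4$. Lemmas B.2 and B.4 give $R_{n,\infty}(\mathcal H_\sigma)\le5/n$.

**Lower bound.** Draw $\sigma$ uniformly. Put mass $1/(4n)$ on each $u\in B$ and the rest on $o$, with labels given by $f_\sigma$. On sequences labeled by $f_\sigma$, let the interpolator return $h_{\sigma,\phi}$, where $\phi(u)=1$ exactly when $u$ occurs in the sequence.

The returned function copies the observed labels and uses $g(\phi)$ and $\tau_\phi$ elsewhere. It is therefore determined by the input sequence, with no further dependence on $\sigma$. Consequently, given everything that $\mathcal A'$ sees, $\sigma_u$ is uniform for each unseen $u$. By convexity, the expected loss at such a point is at least $2^{-p}w(u)$.

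Each $u$ is unseen with probability at least $3/4$. Averaged over $\sigma$, the risk is at least
$$
2^{-p}\cdot\frac34\cdot\frac J{4n}=\Omega(\ln n/n),
$$
and some $\sigma$ attains this bound. ∎

### C.4 Proof of Theorem 3.6

This construction uses different blocks. Let $\rho=1/96$ and $\lambda=1152J$, where $J$ is the largest integer with $2(1152J)^J\le n$. Then $J=\Theta(\ln n/\ln\ln n)$ and $J\le\ln n$. Let $B_1,\dots,B_J$ have sizes $N_j=\lambda^j$, and put $w(u)=1/N_j$ on $B_j$. Their union $B$ has at most $n$ points.

**The permitted sets.** Partition each block into groups of size $96$. Independently for each $j$ and each $P\subseteq B_{<j}$, form $G_j(P)\subseteq B_j$ by choosing one uniform element from each group.

For $E\subseteq B_j$ with $|E|\ge N_j/J$, call $P$ *bad for $E$* if $|G_j(P)\cap E|\ge2\rho|E|$. By the Chernoff bound, this has probability at most $e^{-\rho|E|/3}\le e^{-4N_j/\lambda}$. There are at most $e^{2N_j/\lambda}$ choices of $P$. The probability that some $E\subseteq B_j$ has $\lambda$ bad sets is thus at most
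$$
2^{N_j}\big(e^{2N_j/\lambda}e^{-4N_j/\lambda}\big)^\lambda\le e^{-N_j}.
$$
These probabilities sum to less than $1$. Fix an outcome in which every such $E$ has fewer than $\lambda$ bad sets.

Put $L=96\lambda$. Let $\nu$ be a measure on the subsets of $B_{<j}$, with total mass at most $1$ and all atoms at most $1/L$. We claim that
$$
w\big(\{u\in B_j:\nu\{P:u\in G_j(P)\}>1/32\}\big)<1/J. \tag{6}
$$
Otherwise, take $E$ to be the displayed set. Its bad sets have total mass at most $\lambda/L=\rho$. The average of $\nu\{P:u\in G_j(P)\}$ over $u\in E$ is then at most $2\rho+\rho=1/32$, a contradiction.

**The class.** Call $T\subseteq B$ *admissible* if $T\cap B_j\subseteq G_j(T\cap B_{<j})$ for all $j$. On the domain $\{o\}\cup B$, let $h_T$ equal $(w(u)+\tau_T)^{1/p}$ at $u\in T$ and $0$ elsewhere, where $\tau_T<1/|B|$ is a tag. Let $\mathcal H$ consist of the functions $h_T$ with $T$ admissible. It contains $0$ and is tagged around $0$.

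**Lower bound for $M$.** Put mass $\rho/n$ on each $u\in B$ and the rest on $o$, with all labels $0$. The interpolator builds $T$ block by block, taking all unseen points of $G_j(T\cap B_{<j})$.

A third of the sample contains a given $u$ with probability at most $\rho/3$. Hence $\mathbb E|T\cap B_j|\ge\rho N_j/2$. The median has loss at least $w(u)$ at $u$ whenever the first two hypotheses are nonzero there. By independence and Jensen's inequality, its risk is at least
$$
\frac\rho n\sum_uw(u)\Pr[u\in T]^2\ge\frac{\rho^3J}{4n}.
$$

**Upper bound for $\mathrm{Bag}_m$.** Take any interpolator and realizable distribution. Condition on $z_0,\dots,z_n$ in the leave-one-out experiments, and write $h_b=h_{T_b}$. It suffices to show that the expected losses of the $n$ experiments sum to $O(1)$.

Let $q_i=\Pr[h_b(x_i)\ne y_i\mid i\in b]$. The median is wrong in experiment $i$ only if at least $m/2$ voters are wrong. This has probability at most $\min\{1,4q_i\}^{m/2}$.

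Suppose that $r$ indices in $[n]$ have nonzero labels. Retaining any one of them identifies the target, so each has $q_i\le2^{1-r}$. Together they contribute at most $r\min\{1,2^{3-r}\}\le3$.

No error occurs at $o$. Let $Z$ be the set of $u\in B$ that occur with label $0$ among $z_1,\dots,z_n$, and let $r_u$ be the multiplicity of $u$. Put $\pi(u)=\Pr[u\in T_b]$ for uniform $b\subseteq[n]$. The event $u\in T_b$ requires all copies of $u$ to be deleted. Hence $\pi(u)\le2^{-r_u}$, and $q_i=2\pi(u)$ when $x_i=u$. An error at $u$ costs at most $2w(u)$. With $F=\{u\in Z:\pi(u)>1/16\}$, the contribution of $Z$ is at most
$$
\begin{aligned}
\sum_{u\in Z}2w(u)r_u\min\{1,8\pi(u)\}^{m/2}
&\le6\sum_{u\in Z}w(u)\min\{1,8\pi(u)\}^{m/2-1}\\
&\le6w(F)+12J\,2^{-m/2}.
\end{aligned}
$$
The last term is $O(1)$ because $m\ge3\ln\ln n$. It remains to bound $w(F)$.

Call the prefix $T_b\cap B_{\le j}$ *rare* if an independent uniform $b'$ gives the same prefix with probability at most $1/L$. Let $j(b)$ be the first $j$ at which it is rare, or $J+1$ if there is none. All later prefixes are rare too.

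A prefix containing $k$ points of $Z$ has probability at most $2^{-k}$. So a prefix that is not rare contains at most $\log_2L\le N_1$ points of $Z$, of total weight at most $1$. Adding the block $B_{j(b)}$, if it exists, gives
$$
w(Z\cap T_b\cap B_{\le j(b)})\le2\qquad\text{for every }b. \tag{7}
$$

For $u\in Z\cap B_j$, write $\pi(u)=\pi_1(u)+\pi_2(u)$, where
$$
\pi_1(u)=\Pr[u\in T_b,\ j\le j(b)],\qquad\pi_2(u)=\Pr[u\in T_b,\ j>j(b)].
$$
By (7), $\sum_{u\in Z}w(u)\pi_1(u)\le2$. So the points with $\pi_1(u)>1/32$ have weight at most $64$.

The event defining $\pi_2(u)$ implies that $P=T_b\cap B_{<j}$ is rare and that $u\in G_j(P)$. Apply (6) to the law of $P$ restricted to its rare values. It shows that the points with $\pi_2(u)>1/32$ have weight at most $1/J$ in each block.

Therefore $w(F)\le65$, and $R_n(\mathrm{Bag}_m,\mathcal H)=O(1/n)$. ∎
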